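# Robust Direct Preference Optimization Is Admissible Only up to a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust DPO (rDPO) subtracts from each estimated reward a penalty $\kappa$ computed from the comparison graph alone. We ask when this is a real trade-off, and when another learner is better for every reward. We answer in the Gaussian limit of the Bradley–Terry–Luce model, for every penalty, every connected comparison graph and any number of prompts. There is a critical temperature $\beta_c>0$, determined by a charge-transfer problem on the graph. Below it, no learner dominates rDPO. Above it, some learner has strictly higher expected KL-regularized value at every reward. We prove $\beta_c\le 8/\sum_s\|L_s\kappa_s\|_1$, where $L_s$ is the Laplacian of prompt $s$, so all prompts share one budget of pessimism. For two standard families of designs this bound is exact, and we also settle the critical case. Vanilla DPO is admissible in every dimension.

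## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al., 2023) fits a KL-regularized policy to offline comparisons. When these are unevenly spread, some rewards are estimated much better than others. Robust DPO (Anonymous) responds by lowering the reward of response $a$ by $\kappa_a=(\rho L^\dagger_{aa})^{1/2}$, where $L$ is the Laplacian of the comparison graph. The penalty ignores the labels, so it can be applied by reweighting a trained DPO policy.

However, the suboptimality bound for rDPO does not say whether this reweighting is a sensible use of the data. A penalty helps when the well-covered responses are good and hurts when they are bad. One would like to know that those losses are the necessary price of the gains, that is, that the rule is *admissible*. We therefore ask: **which margin shifts are admissible?**

**Our approach.** We read $\kappa$ as a voltage on the comparison graph and measure the total current $I$ that it drives. If $\beta I>1$, a closed-form correction improves rDPO at every reward (Theorem 2). In general, admissibility depends on whether charge transfers between nearly optimal responses can build up an unbounded potential. This gives a sharp threshold on every graph (Theorem 4), and an explicit necessary and sufficient condition for product designs and two-response prompts (Theorem 5). In particular, admissible penalty differences are at most a variance divided by $\beta$, whereas confidence radii scale as a standard deviation.

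## 2 Related Work

**Optimality of Pessimism.** Xiao et al. (2021) show that pessimistic, greedy and optimistic index rules are all nearly minimax in unregularized bandits, and justify pessimism by a weighted minimax criterion. Ji et al. (2026) show that a penalized softmax rule is minimax up to logarithms under KL regularization, with a change of rate at temperatures of order $n^{-1/2}$. Shah et al. (2016), Zhu et al. (2023) and Han et al. (2026) bound estimation error from comparisons. Such rate results cannot decide whether a rule is dominated.

**Admissibility.** The usual estimator of a Gaussian mean is inadmissible from dimension three (Stein, 1956). Brown (1971) relates admissibility to recurrence, and Brown et al. (2008) treat predictive KL loss. The closest work on decisions is Basu et al. (2019). They prove that the unshifted plug-in rule is admissible for linear objectives on compact sets, and for box-constrained quadratic objectives in dimensions three and four. Montiel Olea et al. (2026) prove admissibility of a different cautious policy rule in dimension at most four. Variance-sized shifts are familiar under LINEX loss (Zellner, 1986). We know of no earlier admissibility threshold for penalized softmax policies.

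**Techniques.** We use the method of Blyth (1951) with the squared cutoffs of Brown and Hwang (1982), and the identity of Stein (1981). Our dominating rules are modeled on the flow criterion for transience (Lyons, 1983). The induction in Lemma 10 resembles that of the perceptron cycling theorem (Block and Levin, 1970). The new difficulty is that our energy degenerates in directions that depend on position.

## 3 Preliminaries

### 3.1 Setup and Notations

There are finitely many prompts $s$, with disjoint finite response sets $\mathcal A_s$ of size at least two. A *pair* is two distinct responses to one prompt. Pair $\{a,b\}$ is compared $N_{ab}\ge0$ times, and each prompt's comparison graph is connected. With $\delta_a$ the indicator vector of $a$, put
$$L=\sum_{\{a,b\}}N_{ab}(\delta_a-\delta_b)(\delta_a-\delta_b)^\top,\qquad \Lambda=L/4 .$$

**Notations.** We identify reward vectors that differ by a constant on each prompt, and represent them in the space $H$ of vectors summing to zero on each prompt. For $a,b\in\mathcal A_s$, define
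$$\Delta_a(y)=\max_{c\in\mathcal A_s}y_c-y_a,\qquad \Delta_{ab}=\max(\Delta_a,\Delta_b),\qquad \|y\|=\max_a\Delta_a(y).$$
Then $\|\cdot\|$ is a norm on $H$. Each gap $\Delta_a$ is convex, positively homogeneous and 1-Lipschitz in this norm. We write $|\cdot|$ for the Euclidean norm.

### 3.2 rDPO and Admissibility

Fix $\beta>0$ and a reference policy $\pi_{\rm ref}$ with full support. The value of a policy under reward $\theta$ is
$$V_\theta(\pi)=\langle\pi,\theta\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),$$
with both terms summed over prompts. The maximizer of $V_z$ is $\pi[z]\propto\pi_{\rm ref}\,e^{z/\beta}$, and
$$V_z(\pi[z])-V_z(\pi)=\beta\,\mathrm{KL}(\pi\|\pi[z]).\tag{1}$$

We observe $Y\sim\mathcal N(\theta,\Lambda^\dagger)$ with $\theta\in H$ unknown. A *rule* is any possibly randomized map from $Y$ to policies. The rDPO rule is
$$\pi^\kappa(Y)=\pi[Y-\kappa].$$
This is Eq. (5) of Anonymous. The loss printed there as Eq. (7) produces the opposite sign of $\kappa$. We allow any fixed vector $\kappa$, so both are covered.

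A rule *dominates* $\pi^\kappa$ if its expected value $\mathbb E_\theta V_\theta$ is at least as large for all $\theta$ and larger for some. It *strictly dominates* if the value is larger for all $\theta$. We call $\pi^\kappa$ *admissible* if no rule dominates it.

As in Hirano and Porter (2009), the Gaussian experiment describes the actual data in large samples. Repeat the design $n$ times with Bradley–Terry–Luce (BTL) labels, so that $a$ beats $b$ with probability $1/(1+e^{r_b-r_a})$. Take reward $r=\theta/\sqrt n$, temperature $\beta/\sqrt n$ and penalty $\kappa/\sqrt n$. The last is exactly how the Laplacian penalty scales. The regularized objective is then $V_\theta/\sqrt n$, and rDPO outputs $\pi^\kappa(\sqrt n\,\hat r_n)$, where $\hat r_n$ is the maximum likelihood estimate.

**Proposition 1.** *The expected value $V_\theta$ of rDPO on BTL data converges to $u(\theta)=\mathbb E_\theta V_\theta(\pi^\kappa(Y))$. If $\pi^\kappa$ is admissible, no sequence of learners $\pi_n$ has $\liminf_n\mathbb E_\theta V_\theta(\pi_n)\ge u(\theta)$ for all $\theta$ with strict inequality for some. If a continuous rule $\tilde\pi$ dominates $\pi^\kappa$, then $\tilde\pi(\sqrt n\,\hat r_n)$ is such a sequence.*

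All dominating rules below are continuous. Proofs are in Appendix A.

## 4 Admissibility of Robust DPO

### 4.1 Penalty Current and a Dominating Correction

Define the *current* of the penalty, its linear form and its total size by
$$j=-\Lambda\kappa,\qquad \ell(y)=\langle j,y\rangle,\qquad I=\tfrac12\|j\|_1=\tfrac18\sum_s\|L_s\kappa_s\|_1 .$$
Since $j$ sums to zero on each prompt, $|\ell(y)|\le I\|y\|$. Let $Q=\{a:j_a>0\}$. These are the responses penalized less than the count-weighted average of their neighbors, and $\ell(\mathbf 1_Q)=I$.

**Theorem 2** (Explicit improvement). *Suppose $\beta I>1$. Put*
$$d=\Lambda\mathbf 1_Q,\qquad \psi=\Big(\sum_a d_a^2/\pi^\kappa_a\Big)^{-1},\qquad \varepsilon=\min\Big\{\frac{I-1/\beta}{2\beta},\ \min_{a:\,d_a>0}d_a\Big\}.$$
*Then $\tilde\pi=\pi^\kappa-\varepsilon\psi d$ is a policy, and for every $\theta$,*
$$\mathbb E_\theta V_\theta(\tilde\pi)-\mathbb E_\theta V_\theta(\pi^\kappa)\ \ge\ \frac\varepsilon2\Big(I-\frac1\beta\Big)\mathbb E_\theta\psi\ >\ 0 .$$

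The correction returns probability to the more heavily penalized responses along the edges leaving $Q$. It needs no retraining. It also inherits every guarantee on the expected regularized value of rDPO, including those that depend on coverage.

### 4.2 Graph Laplacian and the Critical Temperature

For any pair, compared or not, let $v_{ab}=\Lambda^\dagger(\delta_a-\delta_b)$. If $y$ is a potential and $\Lambda y$ its charge, moving along $v_{ab}$ transfers charge between $a$ and $b$.

**Definition 3.** For $\sigma\ge0$, a *$(\beta,\sigma)$-move* on the pair $\{a,b\}$ is a segment parallel to $v_{ab}$ inside the open convex set
$$\{y:\Delta_{ab}(y)<\beta\ell(y)+\sigma\}.$$
A *path* is a finite concatenation of moves. A *pump at $\beta$* is a $(\beta,0)$-path from some $y\ne0$ to $\gamma y$ with $\gamma>1$. Set
$$\beta_c=\inf\{\beta>0:\text{there is a pump at }\beta\},\qquad\inf\emptyset=\infty .$$

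Thus charge may pass only between responses within $\beta\ell(y)$ of the best one. Since $\ell>0$ along a pump, it remains a pump at every larger $\beta$.

**Theorem 4** (Critical temperature). *For every design, penalty and reference policy:*

1. *If $\beta<\beta_c$, then $\pi^\kappa$ is admissible.*
2. *If $\beta>\beta_c$, then $\pi^\kappa$ is strictly dominated.*
3. *If $I=0$, then $\beta_c=\infty$. Otherwise $c_L/I\le\beta_c\le1/I$, where $c_L>0$ depends only on the design.*

The threshold does not depend on $\pi_{\rm ref}$. The intuition is that rDPO is the Bayes rule for the improper prior $e^{\ell(\theta)}$. It is admissible if this prior can be truncated at vanishing cost. A truncation is expensive wherever its boundary cuts an allowed move, and iterating a pump crosses every sufficiently distant boundary.

### 4.3 Exact Thresholds and Sample-Size Scaling

At $\beta I=1$, the answer depends on how many responses carry no current. Put
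$$k=\#\{a:j_a=0\}-\#\{s: j\equiv0\text{ on }\mathcal A_s\}.$$

**Theorem 5** (Exact criterion). *Suppose that either*

- *(a) there is one prompt, and $N_{ab}=w_aw_b$ for positive weights $w$; or*
- *(b) every prompt has two responses.*

*Then $\pi^\kappa$ is admissible if and only if*
$$\beta I<1,\qquad\text{or}\qquad \beta I=1\ \text{ and }\ k\le1 .$$
*On every design, $\pi^\kappa$ is strictly dominated when $\beta I=1$ and $k\ge2$.*

Case (a) describes the expected counts when both responses are drawn independently from a behavior policy. The condition $k\le1$ is Stein's dimension threshold, applied to a cone of dimension $k+1$.

**Corollary 6.**

1. *Vanilla DPO is admissible at every temperature, on every design, with any number of prompts.*
2. *Every admissible penalty satisfies $|\kappa_a-\kappa_b|\le4R_{ab}/\beta$ on all pairs, where $R_{ab}$ is the effective resistance of $L$.*
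3. *For $\kappa_a=(\rho L^\dagger_{aa})^{1/2}$, multiplying all counts by $N$ divides $\beta_c$ by $\sqrt N$. Unless rDPO coincides with DPO, it is therefore inadmissible at any fixed $\beta$ once $N$ is large.*

**Remark 7.** Theorem 5(a) also covers the KL-regularized Gaussian bandit with independent $Y_a\sim\mathcal N(\theta_a,1/n_a)$. The differences form our experiment with $\Lambda=\mathrm{diag}(n)-nn^\top/\sum_an_a$. The $n$-weighted mean of $Y$ is independent of them, so at each fixed common reward level it only supplies randomization. The criterion applies with $I=\frac12\sum_an_a|\kappa_a-\bar\kappa|$, where $\bar\kappa$ is the $n$-weighted mean.

## 5 Examples

**The Laplacian penalty on a star.** Compare four responses with a fifth, $m=50$ times each. The diagonal of $L^\dagger$ is $4/(25m)$ at the center and $19/(25m)$ at the leaves. Hence $I=\sqrt{\rho m}\,(\sqrt{19}-2)/5$. A 95% Gaussian confidence ellipsoid needs $\rho\approx38$, which gives $I>20$ and $\beta_c<0.05$. For comparison, the five-action experiments of Anonymous use $\beta=0.5$.

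**Prompts share the budget.** Take two independent two-response prompts, each with $\beta I=2/3$. By Theorem 5, each rule is admissible alone. Together they have $\beta I=4/3$ and are strictly dominated, although the parameter has only two dimensions.

**The bound $1/I$ is not always attained.** On the path 1–2–3–4, take $j=\delta_2-\frac12(\delta_1+\delta_4)$, so $I=1$. Use coordinates $x=(y_2-y_1,\ y_2-y_3,\ y_3-y_4)$. For $x\ge0$ the gaps are $(x_1,0,x_2,x_2+x_3)$, and $\ell=\frac12(x_1+x_2+x_3)$. A move on an edge changes only that edge's coordinate. Checking endpoints shows that
$$(8,8,4)\to(8,0,4)\to(8,0,5)\to(8,10,5)\to(10,10,5)$$
is a pump at $\beta=0.9$, with $\gamma=5/4$. Thus $\beta_c\le0.9<1/I$.

## 6 Conclusion

Every nontrivial label-free penalty has a positive, finite critical temperature. Below it, any gain over rDPO must be paid for at some other reward. Above it, rDPO can be improved everywhere at once. The quantity $\frac\beta8\sum_s\|L_s\kappa_s\|_1$ can be computed before any label is seen, and a value above one certifies that such an improvement exists.

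## Limitations

The results are exact in the Gaussian experiment. For BTL data they are local asymptotic statements around tied rewards, and we do not claim finite-sample dominance. The criterion is expected KL-regularized value in the tabular setting. On general graphs, $\beta_c$ is given by a reachability problem rather than a formula, and the case $\beta=\beta_c$ is settled only as far as Theorem 5 goes. We do not claim that the dominating rules are themselves admissible.

## References

- Anonymous. Robust direct preference optimization is effective in offline learning. ACL submission.
- A. Basu, T. Nguyen, A. Sun. 2019. Admissibility of solution estimators for stochastic optimization. arXiv:1901.06976.
- H. Block, S. Levin. 1970. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS* 26.
- C. Blyth. 1951. On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.
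- L. Brown. 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.
- L. Brown, E. George, X. Xu. 2008. Admissible predictive density estimation. *Ann. Statist.* 36.
- L. Brown, J. Hwang. 1982. A unified admissibility proof. *Statistical Decision Theory and Related Topics III*.
- R. Han, Y. Luo, Y. Xu. 2026. Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- K. Hirano, J. Porter. 2009. Asymptotics for statistical treatment rules. *Econometrica* 77.
- A. Hoffman. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu. 2026. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- T. Lyons. 1983. A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* 11.
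- J. Montiel Olea, M. Plagborg-Møller, C. Wolf. 2026. Optimal policy with noisy sufficient statistics. arXiv:2610.40582.
- R. Rafailov et al. 2023. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- N. Shah et al. 2016. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR* 17.
- C. Stein. 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*.
- C. Stein. 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- A. van der Vaart. 1998. *Asymptotic Statistics*. Cambridge University Press.
- C. Xiao et al. 2021. On the optimality of batch policy optimization algorithms. arXiv:2104.02293.
- A. Zellner. 1986. Bayesian estimation and prediction using asymmetric loss functions. *JASA* 81.
- B. Zhu, M. Jordan, J. Jiao. 2023. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

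## A Theoretical Results

Constants $c,C>0$ may depend on $L,\kappa,\beta,\pi_{\rm ref}$ and may change between lines. Integrals and divergences are taken on $H$. Fix a smooth probability density $\chi$ supported in $\{\|y\|\le1\}$, with $\chi(0)>0$. The softmax formula gives
$$c\,e^{-\Delta_a(y)/\beta}\le\pi[y]_a\le C\,e^{-\Delta_a(y)/\beta},\tag{2}$$
and the same bounds hold for $\pi^\kappa_a(y)$.

### A.1 Reduction to the Gaussian Experiment

**Proof of Proposition 1.** The $n$ repetitions are i.i.d. from a regular exponential family whose Fisher information at $r=0$ is $\Lambda$, nonsingular on $H$. Hence $\sqrt n\,\hat r_n\Rightarrow\mathcal N(\theta,\Lambda^\dagger)$ under $r=\theta/\sqrt n$. Since $V_\theta$ is bounded and continuous on the compact policy set, the first and last claims follow.

For the second claim, pass to a subsequence along which $\pi_n$ and the normalized score converge jointly in law at $\theta=0$. By Le Cam's third lemma, $\pi_n$ then converges in law under every $\theta$. The asymptotic representation theorem (van der Vaart, 1998, Theorem 7.10) says that, in a model differentiable in quadratic mean with nonsingular information, such limits are the laws of a single randomized rule in the Gaussian experiment. That rule would dominate $\pi^\kappa$. □

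### A.2 Dominating Rules

**Lemma 8.** *Let $G:H\to H$ be $C^1$ and bounded, with bounded derivative. Suppose $\tilde\pi=\pi^\kappa-\varepsilon\Lambda G\ge0$, where $\varepsilon>0$. Then*
$$\mathbb E_\theta[V_\theta(\tilde\pi)-V_\theta(\pi^\kappa)]\ge\varepsilon\,\mathbb E_\theta\Big[\operatorname{div}G+\ell(G)-\varepsilon\beta\sum_a\frac{(\Lambda G)_a^2}{\pi_a^\kappa}\Big].$$

*Proof.* The vector $\Lambda G$ sums to zero on each prompt, so $\tilde\pi$ is a policy. By (1) with $z=Y-\kappa$,
$$V_\theta(\tilde\pi)-V_\theta(\pi^\kappa)=\varepsilon\langle G,\Lambda(Y-\theta)\rangle+\varepsilon\ell(G)-\beta\,\mathrm{KL}(\tilde\pi\|\pi^\kappa).$$
Integrate the first term by parts, and bound KL by the $\chi^2$ divergence. □

**Proof of Theorem 2.** Take $G=\psi\mathbf 1_Q$. If $d_a>0$, then $\psi\le\pi_a^\kappa/d_a^2$ and $\varepsilon\le d_a$, so $\tilde\pi\ge0$.

For $a\in\mathcal A_s$, the derivative of $\log\pi_a^\kappa$ along $\mathbf 1_Q$ is $(\mathbf 1_Q(a)-\pi^\kappa(Q\cap\mathcal A_s))/\beta$. It has absolute value at most $1/\beta$, so $\operatorname{div}G\ge-\psi/\beta$. Also $\ell(G)=I\psi$ and $\sum_a(\Lambda G)_a^2/\pi^\kappa_a=\psi$. Lemma 8 bounds the gain below by $\varepsilon(I-1/\beta-\varepsilon\beta)\mathbb E_\theta\psi$, and the choice of $\varepsilon$ finishes the proof. □

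For the other two constructions, write $G=e^{-\ell}\Psi$ and $p_a=e^\ell\pi_a^\kappa$. Then $\operatorname{div}G+\ell(G)=e^{-\ell}\operatorname{div}\Psi$. For $G$ as regular as in Lemma 8, a small $\varepsilon$ therefore gives strict domination whenever
$$|(\Lambda\Psi)_a|\le Cp_a,\qquad\sum_a\frac{(\Lambda\Psi)_a^2}{p_a}\le C\operatorname{div}\Psi,\qquad\operatorname{div}\Psi\not\equiv0 .\tag{3}$$

**Proof of Theorem 4(2).** Concatenate a pump with its dilates by $\gamma,\gamma^2,\dots$. Parametrize the resulting curve $\Gamma(t)$, $t\ge0$, so that $\Gamma'=\pm v_{ab}$ during a move on $\{a,b\}$.

On the original pump, $\ell-\Delta_{ab}/\beta$ has a positive minimum, where $\{a,b\}$ is the pair in use. Both this minimum and the duration scale by $\gamma$ with each copy. Hence
$$(\ell-\Delta_{ab}/\beta)(\Gamma(t))\ge ct .\tag{4}$$
In particular $\Gamma(t)\to\infty$. Define
$$\Psi(y)=\int_0^\infty t\,\chi(y-\Gamma(t))\,\Gamma'(t)\,dt .$$
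Integration by parts in $t$ gives
$$\operatorname{div}\Psi(y)=-\int_0^\infty t\,\frac{d}{dt}\chi(y-\Gamma(t))\,dt=\int_0^\infty\chi(y-\Gamma(t))\,dt .$$

Since $\Lambda\Gamma'=\pm(\delta_a-\delta_b)$, time $t$ contributes to $(\Lambda\Psi)_a(y)$ only if $a$ belongs to the pair in use and $\|y-\Gamma(t)\|\le1$. At such times (2) and (4) give $1/p_a(y)\le Ce^{-ct}$. Therefore
$$\frac{|(\Lambda\Psi)_a|}{p_a}\le C\int_0^\infty te^{-ct}dt,\qquad\frac{(\Lambda\Psi)_a^2}{p_a}\le C\operatorname{div}\Psi\int_0^\infty t^2e^{-ct}dt,$$
the second by Cauchy–Schwarz. Also $\ell(\Gamma(t))\ge ct$, so $e^{-\ell}\Psi$ and its derivative are bounded. Thus (3) applies. □

**Proof of Theorem 5: the case $\beta I=1$, $k\ge2$.** Consider the polyhedral cone
$$\mathcal K=\{y:\|y\|\le\beta\ell(y)\}=\{y:\ell(y)=I\|y\|\}.$$
A vector $y$ belongs to $\mathcal K$ exactly when the following holds on each prompt with $j\not\equiv0$: its range is $\|y\|$, it is maximal where $j>0$, and it is minimal where $j<0$. The free parameters are the common range, the zero-current coordinates of these prompts, and $|\mathcal A_s|-1$ coordinates for each other prompt. So $\dim\mathcal K=k+1\ge3$.

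Let $x$ be the orthogonal projection of $y$ onto the span of $\mathcal K$. Choose a smooth nonzero $\zeta\ge0$ on the unit sphere of this span, supported in the relative interior of $\mathcal K$. Choose a smooth nondecreasing $\eta$ that is 0 on $[0,1]$ and 1 on $[2,\infty)$. Put
$$\omega(y)=\chi(y-x)\,\zeta(x/|x|)\,\eta(|x|)\,|x|^{-2},\qquad\Psi=\omega x .$$
Then $\operatorname{div}\Psi\ge(k-1)\omega\ge\omega$, while $|\Psi|\le C$ and $|\Psi|^2\le C\omega$. The support of $\Psi$ lies within distance 1 of $\mathcal K$. There $\ell\ge-I$, and $p_a\ge ce^{\ell-\|y\|/\beta}$ is bounded below. Thus (3) applies. □

### A.3 An Energy Criterion for Admissibility

Let $\partial_{ab}$ denote differentiation along $v_{ab}$, and define
$$\mathcal E(f)=\sum_{\{a,b\}}\int e^{\ell-\Delta_{ab}/\beta}\,(\partial_{ab}f)^2\,dy .$$

**Lemma 9.** *Suppose there are compactly supported Lipschitz functions $f_T$, all equal to 1 on a fixed ball, with $\mathcal E(f_T)\to0$. Then $\pi^\kappa$ is admissible.*

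*Proof.* **Bayes shortfall.** Write $f=f_T$ and use the finite prior $e^{\ell(\theta)}f(\theta)^2d\theta$. Let $Z\sim\mathcal N(0,\Lambda^\dagger)$ and $z=Y-\kappa$. Completing the square shows that $z$ has marginal density $c_0e^{\ell(z)}F(z)$, with $c_0=e^{-\kappa^\top\Lambda\kappa/2}$, and that the posterior mean is $z+m(z)$. Here
$$F(z)=\mathbb Ef(z+Z)^2,\qquad m(z)=\mathbb E[Zf(z+Z)^2]/F(z).$$
Since $V_\theta$ is affine in $\theta$, the Bayes rule is $\pi[z+m]$. By (1), its integrated value exceeds that of $\pi^\kappa$ by
$$B(f)=c_0\beta\int e^{\ell}F\;\mathrm{KL}(\pi[z]\,\|\,\pi[z+m])\,dz .$$

Fix a prompt, let $b$ maximize $z$ on it, and put $t_a=(m_a-m_b)/\beta$. By $\log u\le u-1$ and (2), this prompt's KL term is
$$\log\sum_a\pi[z]_ae^{t_a}-\sum_a\pi[z]_at_a\ \le\ C\sum_{a\ne b}e^{-\Delta_{ab}(z)/\beta}(e^{t_a}-1-t_a).\tag{5}$$

**A directional estimate.** Fix $a\ne b$. Put $t=t_a$, $W=(Z_a-Z_b)/\beta$, $\tau=\operatorname{Var}W$ and $f'=\partial_{ab}f/\beta$. Evaluate $f$ and $f'$ at $z+Z$. Since $\operatorname{Cov}(Z,W)=v_{ab}/\beta$, Gaussian integration by parts gives
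$$Ft=\mathbb E[Wf^2]=2\mathbb E[ff'],\qquad\mathbb E[(W-\tau)e^Wf^2]=2\mathbb E[e^Wff'].$$
The first identity yields $Ft^2\le4\mathbb Ef'^2$. The second yields $\mathbb E[(W-\tau-1)e^Wf^2]\le\mathbb E[e^Wf'^2]$.

With $K=e^{\tau+1}$, we have $(w-\tau-1)e^w\ge e^w-K$ for all real $w$. Jensen's inequality gives $\mathbb E[e^Wf^2]\ge Fe^t$. Hence
$$F(e^t-K)\le\mathbb E[e^Wf'^2].$$
If $e^t\ge2K$, then $e^t-1-t\le2(e^t-K)$. Otherwise $e^t-1-t\le Kt^2$. In both cases,
$$F(e^t-1-t)\le C\,\mathbb E[(1+e^W)f'^2].\tag{6}$$

The weight $e^{\ell-\Delta_{ab}/\beta}$ changes by a factor at most $e^{C\|Z\|}$ under translation by $Z$. So (5), (6) and Fubini's theorem give $B(f)\le C\mathcal E(f)$, with $C$ independent of $f$.

**Blyth's argument.** Suppose $\tilde\pi$ is at least as good as $\pi^\kappa$ at every $\theta$. Averaging out its randomization can only raise its value, so assume it is deterministic. The function $V_\theta$ is $\beta$-strongly concave. Hence the rule $(\tilde\pi+\pi^\kappa)/2$ gains at least $\frac\beta8\mathbb E_\theta|\tilde\pi-\pi^\kappa|^2$ over $\pi^\kappa$. Integrating against the prior gives
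$$\frac\beta8\int_{\rm ball}e^{\ell(\theta)}\,\mathbb E_\theta|\tilde\pi-\pi^\kappa|^2\,d\theta\le B(f_T)\to0 .$$
So $\tilde\pi=\pi^\kappa$ almost everywhere, and it is not better at any $\theta$. □

### A.4 Bounded Orbits

For a set $P$ of pairs, let $\Omega_P$ be the set reachable from 0 by $(\beta,1)$-paths using only pairs in $P$. It lies in $H_P=\operatorname{span}\{v_{ab}:\{a,b\}\in P\}$.

Translating a $(\beta,\sigma)$-path by $-y$ increases the required slack by at most $(1+\beta I)\|y\|$. By homogeneity, every $(\beta,\sigma)$-path from $y$ using only $P$ therefore stays in
$$y+\big(\sigma+(1+\beta I)\|y\|\big)\,\Omega_P .\tag{7}$$

**Lemma 10.** *If there is no pump at some $\beta'>\beta$, then every $\Omega_P$ is bounded.*

*Proof.* We use induction on $P$, starting from $\Omega_\emptyset=\{0\}$. Assume the claim for all proper subsets of $P$.

**Step 1: $\Omega_P\cap\{\ell\le K\}$ is bounded for each $K>0$.** Suppose it contains points $y^n$ with $\|y^n\|\to\infty$. Pass to a subsequence along which each gap is either bounded or tends to infinity. Let $U$ be the set of responses with bounded gaps, and let $M$ bound those gaps. The set $U$ meets every prompt. Let $P'$ consist of the pairs of $P$ contained in $U$.

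We claim $P'\ne P$. Since $y_a-y_b=\langle y,\Lambda v_{ab}\rangle$ and $\Lambda$ is positive definite on $H$, the function $\max_{\{a,b\}\in P}|y_a-y_b|$ is a norm on $H_P$. If $P'=P$, this norm would be at most $M$ at every $y^n$, which is impossible.

Now let $\xi\in H_{P'}$. Then $\Lambda\xi$ vanishes outside $U$. By the maximum principle, $\xi$ attains its maximum on each prompt at a point of $U$. For a pair $a,b\in U$ we have $\xi_b-\xi_a\le\Delta_a(y^n+\xi)+\Delta_b(y^n)$. Consequently
$$\Delta_a(\xi)\le\Delta_a(y^n+\xi)+M\quad(a\in U),\qquad\ell(y^n+\xi)\le\ell(\xi)+K .$$
So any $(\beta,1)$-path from $y^n$ using only $P'$ stays in $y^n+(1+M+\beta K)\Omega_{P'}$. By induction, it stays within a distance $C'$ of $y^n$ that does not depend on $n$.

Within that distance, $\beta\ell+1$ is bounded above, while the gaps outside $U$ tend to infinity. For large $n$, a path from $y^n$ therefore never reaches a point where a pair of $P\setminus P'$ can be used. But moves are reversible, so some path using $P$ leads from $y^n$ to 0. Hence $\|y^n\|\le C'$, a contradiction.

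**Step 2: an unbounded orbit contains a pump.** Take $K=1/(\beta'-\beta)$. By Step 1, there is $R>0$ such that $\ell>K$ on $\Omega_P\cap\{\|y\|\ge R\}$.

Suppose $\Omega_P$ is unbounded. Take a path from 0 to a distant point $x'$, and keep the part after its last visit $x$ to the sphere $\|y\|=R$. On this part $\beta\ell+1<\beta'\ell$, so it is a $(\beta',0)$-path. By (7) and induction, it uses every pair of $P$ once $\|x'\|$ is large enough.

The constraints are open, so small changes in the lengths of its moves keep it a $(\beta',0)$-path from $x$. The resulting endpoints fill a neighborhood of $x'$ in $H_P$. This neighborhood contains $\gamma x'$ for some $\gamma>1$. Then $x'\to x\to\gamma x'$ is a pump at $\beta'$, a contradiction. □

**Proof of Theorem 4(1).** Let $\Omega$ be the orbit for the set of all pairs. It is bounded by Lemma 10. Every move is allowed near 0 and the $v_{ab}$ span $H$, so $\Omega$ contains a neighborhood of 0. Translating paths slightly then shows that $\Omega$ is open. Its dilate $T\Omega$ is the set reachable from 0 by $(\beta,T)$-paths.

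Put $f_T=\mathbf 1_{T\Omega}*\chi$. For large $T$, it equals 1 on the unit ball. Its gradient is bounded uniformly in $T$, and its support has volume at most $CT^{\dim H}$.

Suppose $\Delta_{ab}(y)<\beta\ell(y)+T-2(1+\beta I)$. Then every segment parallel to $v_{ab}$ within distance 2 of $y$ is a $(\beta,T)$-move. The indicator of $T\Omega$ is constant on each such segment, so $\partial_{ab}f_T(y)=0$. At all other points, $e^{\ell-\Delta_{ab}/\beta}\le Ce^{-T/\beta}$. Hence
$$\mathcal E(f_T)\le CT^{\dim H}e^{-T/\beta}\to0,$$
and Lemma 9 applies. □

**Proof of Theorem 4(3).** If $I=0$, there are no $(\beta,0)$-moves, so $\beta_c=\infty$.

If $\beta I>1$, every pair admits $(\beta,0)$-moves near $\mathbf 1_Q$, since $\|\mathbf 1_Q\|=1$ and $\ell(\mathbf 1_Q)=I$. So $\gamma\mathbf 1_Q$ is reachable from $\mathbf 1_Q$ for $\gamma$ near 1. This proves $\beta_c\le1/I$.

For the lower bound, apply Lemma 10 and (7) with the zero penalty. They give a constant $C_L$, depending only on the design, such that a path from $y$ whose moves satisfy $\Delta_{ab}<\sigma$ has displacement at most $C_L(\sigma+\|y\|)$. Now iterate a pump at $\beta$ from $y$ until the norm first reaches $R$. Up to then, its moves satisfy $\Delta_{ab}<\beta IR$. Thus
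$$R-\|y\|\le C_L(\beta IR+\|y\|).$$
Letting $R\to\infty$ gives $\beta I\ge1/C_L$. □

### A.5 Exact Thresholds

**Proof of Theorem 5: admissibility.** Section A.2 covers all the inadmissible cases. For the rest, we construct a Lipschitz function $M$ with $c\|y\|\le M(y)\le\|y\|$ such that, almost everywhere,
$$\partial_{ab}M(y)\ne0\ \Longrightarrow\ \Delta_{ab}(y)=\|y\| .\tag{8}$$

In case (b), take $M=\|\cdot\|$. In case (a), put $\tilde y_c=y_c-\sum_aw_ay_a/\sum_aw_a$ and $M=-\min_c\tilde y_c$. Since $(Ly)_c=w_c\tilde y_c\sum_aw_a$, moving along $v_{ab}$ changes only $\tilde y_a$ and $\tilde y_b$. So $M$ changes only when $a$ or $b$ is the lowest response, which proves (8).

Let $f_T=\min\{1,(1-\log M/\log T)_+\}$. By (8),
$$\mathcal E(f_T)\le\frac{C}{\log^2T}\int_{1\le M\le T}M^{-2}\,e^{\ell(y)-\|y\|/\beta}\,dy .$$
If $\beta I<1$, the exponent is at most $-c\|y\|$ and the integral is bounded.

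Suppose $\beta I=1$. Hoffman's bound (1952) says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $\mathcal K$, it gives $\|y\|/\beta-\ell(y)\ge c\operatorname{dist}(y,\mathcal K)$. Hence
$$\int_{M\le t}e^{\ell(y)-\|y\|/\beta}\,dy\le Ct^{k+1}\qquad(t\ge1).$$
For $k\le1$, each dyadic shell in $M$ contributes at most a constant to the integral bounding $\mathcal E(f_T)$. So $\mathcal E(f_T)\le C/\log T$. Lemma 9 applies in both cases. □

**Proof of Corollary 6.** Part 1 is Theorem 4 with $I=0$.

For part 2, admissibility forces $I\le1/\beta$ by Theorem 2. The maximum principle gives $\|v_{ab}\|=4R_{ab}$. Hence $|\kappa_a-\kappa_b|=|\ell(v_{ab})|\le4R_{ab}/\beta$.

For part 3, the rescaling multiplies $\ell$ by $\sqrt N$ and preserves the direction of each $v_{ab}$, so it divides $\beta_c$ by $\sqrt N$. Finally, $I=0$ only if $\kappa$ is constant on each prompt, in which case rDPO is DPO. □
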